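# THE WIDTH NEEDED TO COVER THE LOW FREQUENCIES OF A GAUSSIAN SAMPLE GRAPH WITH RELU LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryan bounds the number of ReLU neurons needed to cover the low Laplacian eigenvectors of a sample graph in terms of a variation norm $\kappa$, whose size is left as a hypothesis. We ask whether the construction of the graph already controls $\kappa$. For the Gaussian kernel graph it does, with no manifold, cluster or distributional assumption. Suppose the samples lie in a ball of radius $R$ bandwidths. Then one hidden layer of $(2/s)^{O(R^4)}$ neurons covers the low eigenvectors with gap $s$, whatever the sample size and the dimension. The exponent $4$ is optimal: on some samples the Fiedler vector alone needs $\exp(R^{4-o(1)})$ neurons for a constant gap, with no restriction on the weights. With two hidden layers the worst case drops to $\exp(\Theta(R^2))$, and further depth does not improve this. The excess cost of one layer comes from uneven degrees and disappears when their ratio is bounded. All results hold for both the combinatorial and the symmetric normalized Laplacian.

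## 1. Setting and notation

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ satisfy $\|x_i\|\le R$ for all $i$, where $R\ge1$. Lengths are measured in units of the bandwidth, so the *Gaussian graph* has weights

$$w_{ij}=\exp\big(-\|x_i-x_j\|^2/2\big),\qquad 1\le i,j\le n .$$

Put $W=(w_{ij})$, $d_i=\sum_jw_{ij}$, $D=\operatorname{diag}(d_i)$ and $A=D^{-1/2}WD^{-1/2}$. The vector $p$ with entries $p_i=d_i/n$ satisfies $e^{-2R^2}\le p_i\le1$. We write $\Delta=d_{\max}/d_{\min}$.

The Laplacian is either $L=D-W$ or $\mathcal L_{\rm sym}=I-A$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_1,\dots,u_n$, and $U_K=[u_1,\dots,u_K]$. Products, powers and functions of vectors are taken entrywise. The letter $C$ denotes absolute constants.

**Definition 1.1** (Admissible frequencies)**.** Put $\bar\lambda_k=\lambda_k$ for $\mathcal L_{\rm sym}$ and $\bar\lambda_k=\lambda_k/d_{\min}$ for $L$. Fix $\rho\in(0,1)$ and let $\beta=1-\rho$. We call $K$ *admissible* if $\bar\lambda_K\le\rho$.

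This is the usual range for spectral methods. It keeps the eigenvalues below the essential spectrum of the large-sample limit [2].

**Network.** We use the model of [1]. With $\sigma(t)=\max(t,0)$ and $H_0=X^\top$, the hidden layers are $H_\ell=\sigma(H_{\ell-1}W_\ell+\mathbf 1b_\ell^\top)$. A *first-layer neuron* is a vector $\sigma(X^\top w+b\mathbf 1)$. The *variation norm* $\|v\|_{\mathcal A}$ is the infimum of $\sum_j|a_j|\,\|h_j\|$ over finite expansions $v=\sum_ja_jh_j$ in first-layer neurons.

**Coverage.** The *coverage gap* of a matrix $Z$ is $s_K(Z)=\|(I-\Pi_Z)U_K\|_2$, where $\Pi_Z$ projects orthogonally onto $\operatorname{col}(Z)$. We call $U_K$ *$(\kappa,\varepsilon)$-representable* if each unit vector of $\operatorname{span}(U_K)$ is within $\varepsilon$ of some $v$ with $\|v\|_{\mathcal A}\le\kappa$ [1, Def. 5.8].

**Definition 1.2** (Worst-case cost of coverage)**.** For $s\in(0,1)$, let $T_\ell(R)=T_\ell(R,s,\rho)$ be the least $t$ with the following property. For all $n$ and $d$, every sample of radius at most $R$, and every $U_K$ with $K$ admissible, some network with $\ell$ hidden layers and at most $t$ neurons has $s_K([H_\ell,\mathbf 1])\le s$.

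We determine how $T_\ell(R)$ grows. For fixed $s<\sqrt\rho$ the answer, given in Theorem 5.5, is

$$\log T_1(R)=R^{4+o(1)},\qquad \log T_\ell(R)=\Theta(R^2)\quad(\ell\ge2).$$

## 2. Preliminaries

**Lemma 2.1** (Number of admissible frequencies)**.** *For all $k$ we have $\lambda_k(L)\ge d_{\min}\lambda_k(\mathcal L_{\rm sym})$. Every admissible $K$ satisfies $K\le e^{2R^2}/\beta$.*

*Proof.* The first claim follows from the min-max principle and $y^\top Dy\ge d_{\min}\|y\|^2$. Hence, for either Laplacian, $A$ has $K$ eigenvalues that are at least $\beta$. The Gaussian kernel is positive semidefinite, so $K\beta\le\operatorname{tr}A=\sum_i1/d_i\le e^{2R^2}$. □

We will need to multiply approximations, so we bound $\|\cdot\|_{\mathcal A}$ by a submultiplicative norm.

**Definition 2.2** (Fourier norm)**.** Let $\|z\|_{(6)}=(\frac1n\sum_iz_i^6)^{1/6}$. For $v\in\mathbb R^n$ let

$$\|v\|_{\mathcal B}=\inf\int_{\mathbb R^d}\big(1+\|X^\top\omega\|_{(6)}\big)^2\,d|m|(\omega),$$

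where the infimum is over complex measures $m$ with $v_j=\int e^{\mathrm i\langle\omega,x_j\rangle}dm(\omega)$ for all $j$.

**Lemma 2.3** (Properties of the Fourier norm)**.**

*(a) We have $\|\mathbf 1\|_{\mathcal B}\le1$, $\max_i|v_i|\le\|v\|_{\mathcal B}$ and $\|vv'\|_{\mathcal B}\le\|v\|_{\mathcal B}\|v'\|_{\mathcal B}$.*

*(b) Let $f,\psi_1,\dots,\psi_n$ lie in a real Hilbert space, with $\langle\psi_i,\psi_j\rangle=\exp(-\|x_i-x_j\|^2/2\eta^2)$. Then the vector $v_i=\langle f,\psi_i\rangle$ has $\|v\|_{\mathcal B}\le C(1+R/\eta)^2\|f\|$.*

*(c) For all $y$ we have $\|Wy\|_{\mathcal B}\le CR^2\sqrt n\,\|y\|$. In particular $\|p\|_{\mathcal B}\le CR^2$. The vector $\gamma_i=\exp(-\|x_i\|^2/2R^2)$ has $\|\gamma\|_{\mathcal B}\le C$.*

*(d) We have $\|v\|_{\mathcal A}\le4\sqrt n\,\|v\|_{\mathcal B}$.*

*Proof.* (a) The first two claims are immediate. For the third, convolve the two measures and note that the weight is submultiplicative under addition of frequencies.

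(b) Projecting $f$, we may assume $f=\sum_ja_j\psi_j$. Let $\omega\sim N(0,\eta^{-2}I)$ and $c(\omega)=\sum_ja_je^{-\mathrm i\langle\omega,x_j\rangle}$. Then $v_j=\mathbb E\,c(\omega)e^{\mathrm i\langle\omega,x_j\rangle}$ and $\mathbb E|c|^2=\|f\|^2$. Apply Cauchy–Schwarz together with $\mathbb E\|X^\top\omega\|_{(6)}^6\le15(R/\eta)^6$.

(c) Apply (b) with $\eta=1$ and $f=\sum_jy_j\psi_j$, for which $\|f\|\le\sqrt n\|y\|$. For $\gamma$, take $m=N(0,R^{-2}I)$.

(d) Taking real parts, $v$ is the $|m|$-integral of vectors $\cos(z+\phi\mathbf 1)$ with $z=X^\top\omega$ and $\phi=\phi(\omega)$. Taylor's formula gives

$$\cos(z+\phi\mathbf 1)=\mathbf 1\cos\phi-z\sin\phi-\int_0^\infty\big[\cos(b+\phi)\,\sigma(z-b\mathbf 1)+\cos(b-\phi)\,\sigma(-z-b\mathbf 1)\big]\,db .$$

Here $\mathbf 1$ is a neuron and $z=\sigma(z)-\sigma(-z)$. With $a=\|z\|_{(6)}$ we have $\|\sigma(\pm z-b\mathbf 1)\|\le\sqrt n\min(a,a^3/b^2)$. Since $\|\cdot\|_{\mathcal A}$ is a norm on the finite-dimensional span of the neurons, it obeys the triangle inequality for integrals. Thus $\|\cos(z+\phi\mathbf 1)\|_{\mathcal A}\le\sqrt n(1+2a+4a^2)\le4\sqrt n(1+a)^2$, and we integrate over $\omega$. □

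The norm $\|\cdot\|_{\mathcal B}$ is a sample version of the spectral norms of [3, 4], and (b) uses the Fourier features of [5]. We also use two known facts.

**Lemma 2.4** (From variation norm to neurons)**.**

*(a) (Maurey; see [3, Lemma 1].) Every $v$ is within $2\|v\|_{\mathcal A}/\sqrt t$ of a linear combination of $t$ first-layer neurons.*

*(b) ([1, Thm. 5.10].) Let $U_K$ be $(\kappa,\varepsilon)$-representable. Starting from $Z=\mathbf 1$, append $t$ first-layer neurons, each achieving at least half the largest possible increase of $\|\Pi_ZU_K\|_F^2$. Then $s_K(Z)^2\le\max\{4\varepsilon^2,\,8K^2\kappa^2/t\}$.*

## 3. Coverage by one layer

By Lemma 2.3(c), vectors of the form $Wy$ are cheap. An eigenvector is such a vector divided by $d_i-\lambda$ or by $\sqrt{d_i}$, so the problem is to carry out this division within one layer. Put

$$\Gamma=R^2\min(R^2,\Delta).$$

**Proposition 3.1** (Inverting the degrees)**.** *For $0<\tau\le1/4$ there is $q\in\mathbb R^n$ with*

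$$\max_i|q_i\sqrt{p_i}-1|\le\tau,\qquad\|q\|_{\mathcal B}\le\exp(C\Gamma/\tau).$$

*Proof.* We first obtain the bound $\exp(CR^4/\tau)$. Let

$$Y(x)=\frac1n\sum_j\exp\big(\langle x,x_j\rangle-\|x_j\|^2/2\big),\qquad\text{so that}\quad p_i=e^{-\|x_i\|^2/2}\,Y(x_i).$$

Let $\zeta\sim N(0,I_d)$ and $\eta=\sqrt\tau/R$. For each $x$, the ratio $Y(x+\eta\zeta)/Y(x)$ is a convex combination of the variables $e^{\eta\langle\zeta,x_j\rangle}$, with coefficients that do not depend on $\zeta$. Let $a>0$. Apply Jensen's inequality for $t\mapsto t^{-a}$, to the expectation for a lower bound and to the convex combination for an upper bound. This gives

$$e^{-a\tau/2}\le\mathbb E\Big(\frac{Y(x+\eta\zeta)}{Y(x)}\Big)^{-a}\le e^{a^2\tau/2}.\tag{1}$$

The noise has length about $\eta\sqrt d$, but $d$ does not appear in (1).

In the Hilbert space of square-integrable functions of $\zeta$, define

$$f=Y(\eta\zeta)^{-1/2},\qquad\psi_i=\exp\big(\langle\zeta,x_i\rangle/\eta-\|x_i\|^2/\eta^2\big),\qquad v_i=\mathbb E f\psi_i .$$

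Then $\mathbb E\psi_i\psi_j=\exp(-\|x_i-x_j\|^2/2\eta^2)$. By (1) with $x=0$ and $a=1$, we have $\mathbb Ef^2\le2/Y(0)\le2e^{R^2/2}$. Lemma 2.3(b) therefore gives $\|v\|_{\mathcal B}\le CR^4\tau^{-1}e^{R^2/4}$.

Shifting the Gaussian by $x_i/\eta$ shows that $v_i=e^{-\|x_i\|^2/2\eta^2}\,\mathbb E\,Y(x_i+\eta\zeta)^{-1/2}$. Put $M=R^2/2+R^4/\tau$, and let $\gamma$ be as in Lemma 2.3(c). By (1) with $a=1/2$,

$$\gamma_i^{-M}v_i\sqrt{p_i}=\mathbb E\Big(\frac{Y(x_i+\eta\zeta)}{Y(x_i)}\Big)^{-1/2}\in[e^{-\tau/4},e^{\tau/8}].\tag{2}$$

It remains to approximate $\gamma^{-M}$. The binomial series $\gamma^{-M}=\sum_ja_j(\mathbf 1-\gamma)^j$ has $a_j\ge0$ and $\sum_ja_j2^{-j}=2^M$. Since $0\le1-\gamma_i\le2/5$, the terms with $j>J$ sum to at most $(4/5)^J2^M$. This is at most $\tau/4$ for some $J\le CM$. As $\gamma_i^{-M}\ge1$, the partial sum $y$ satisfies $y_i\gamma_i^M\in[1-\tau/4,1]$. Lemma 2.3(a),(c) gives $\|y\|_{\mathcal B}\le C^J2^M$. By (2), the vector $q=yv$ has the required accuracy, and $\|q\|_{\mathcal B}\le\exp(CR^4/\tau)$.

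For the bound $\exp(CR^2\Delta/\tau)$, let $p_*=\max_ip_i$ and $z=\mathbf 1-p/p_*$. Then $0\le z_i\le1-1/\Delta$ and $\|z\|_{\mathcal B}\le e^{CR^2}$. Write

$$(1-t)^{-1/2}=\sum_{j\ge0}c_jt^j,\qquad1=c_0\ge c_1\ge\dots>0.\tag{3}$$

For $0\le t<1$, the terms with $j\ge J$ sum to at most $t^J(1-t)^{-1/2}$. So we may take $q=p_*^{-1/2}\sum_{j<J}c_jz^j$ with $J=\lceil\Delta/\tau\rceil$. □

**Theorem 3.2** (Gaussian graphs are always representable)**.** *Let $K$ be admissible and $0<\varepsilon<1$. Then $U_K$ is $(\kappa,\varepsilon)$-representable with*

$$\kappa\le(2/\varepsilon)^{C\Gamma/\beta^2}.$$

*Proof.* Take $q$ from Proposition 3.1 with $\tau=\beta/12$, and put $r=\mathbf 1-q^2p$. Then $q_i>0$ and $|r_i|\le\beta/4$. Choose $B=\exp(C\Gamma/\beta)$ so that it bounds the Fourier norms of $q$, $q^2$ and $r$, and so that $\|Wy\|_{\mathcal B}\le B\sqrt n\|y\|$ for all $y$.

*The normalized Laplacian.* A unit vector $u\in\operatorname{span}(U_K)$ equals $Ay$ for some $y$ with $\|y\|\le1/\beta$. Hence

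$$u=p^{-1/2}h=hq(\mathbf 1-r)^{-1/2},\qquad h=n^{-1/2}WD^{-1/2}y,$$

and $\sqrt n\|h\|_{\mathcal B}\le Be^{R^2}/\beta$. With $c_j$ from (3) and $J=\lceil\log(2/\varepsilon)\rceil$, let $v=hq\sum_{j<J}c_jr^j$. Since $|h_iq_i|\le(1+\tau)|u_i|$, we get $|u_i-v_i|\le2\cdot4^{-J}|u_i|$. Thus $\|u-v\|\le\varepsilon$. Lemma 2.3(a),(d) gives $\|v\|_{\mathcal A}\le4JB^{J+1}e^{R^2}/\beta$, as required.

*The combinatorial Laplacian.* Put $Q=\operatorname{diag}(q^2)/n$. Then $I-QD=\operatorname{diag}(r)$ and $\|Q\|_2\le(1+\beta/4)/d_{\min}$. Every $u$ satisfies

$$u=(I-QD)u+QLu+QWu.$$

The space $\operatorname{span}(U_K)$ is invariant under $L$, so we can define linear maps $V_j:\operatorname{span}(U_K)\to\mathbb R^n$ by

$$V_0=0,\qquad V_{j+1}u=(I-QD)V_ju+QV_jLu+QWu .$$

The errors $E_ju=u-V_ju$ satisfy $E_{j+1}=(I-QD)E_j+QE_jL$. On $\operatorname{span}(U_K)$ the norm of $L$ is at most $\rho d_{\min}$. Therefore

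$$\|E_{j+1}\|_2\le\big(\beta/4+(1+\beta/4)\rho\big)\|E_j\|_2\le(1-\beta/2)\|E_j\|_2 ,$$

and $\|E_J\|_2\le\varepsilon$ for $J=\lceil2\beta^{-1}\log(1/\varepsilon)\rceil$.

Let $b_j$ be the supremum of $\sqrt n\|V_ju\|_{\mathcal B}$ over unit vectors $u\in\operatorname{span}(U_K)$. Since $\lambda_K\le n$, the recursion gives $b_{j+1}\le2Bb_j+B^2$. Hence $b_J\le B(3B)^J$. By Lemma 2.3(d) we may take $\kappa=4B(3B)^J$. □

**Corollary 3.3** (Width independent of sample size and dimension)**.** *For admissible $K$, the greedy rule of Lemma 2.4(b) reaches coverage gap $s$ with at most $(2/s)^{C\Gamma/\beta^2}$ first-layer neurons. In particular $T_1(R)\le(2/s)^{CR^4/\beta^2}$.*

*Proof.* Apply Theorem 3.2 with $\varepsilon=s/2$, then Lemma 2.4(b), and bound $K$ by Lemma 2.1. □

*Remark 3.4* (Earlier bounds). Mishne, Shaham, Cloninger and Cohen [6] and Li, Sonthalia and García Trillos [7] approximate Laplacian eigenfunctions or eigenvectors by networks for data on a manifold. Their bounds depend on its dimension and geometry. Example 5.12 of [1] treats clusters separated by hyperplanes. With no restriction on the sample, the network size has to grow with $n$ [8]. Corollary 3.3 assumes only a bound on the radius.

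The usual way to remove a hidden layer is to expand the outer function in polynomials or trigonometric polynomials [9, 10]. That is the second half of the proof of Proposition 3.1. On its own it gives a bound doubly exponential in $R^2$, because $\Delta$ can be exponential in $R^2$. The smoothing estimate (1) is what avoids this. It rests on the dimension-free smoothness of log-sum-exp, which is familiar from Gaussian comparison arguments [11].

## 4. Coverage by two layers

A second layer can perform the division directly.

**Theorem 4.1** (Cost with two or more layers)**.** *For every $\ell\ge2$,*

$$\lfloor\rho e^{R^2}\rfloor-1\le T_\ell(R)\le\ell\,\Big(\frac{2e^{R^2}}{\beta s}\Big)^{C}.$$

*Proof.* For $k\le K$ the eigenvalue equation reads $\sqrt n\,u_k=h_k\,\phi_k(p)$, where

$$h_k=\frac{Wu_k}{\sqrt n},\quad\phi_k(t)=\frac1{t-\lambda_k/n}\quad\text{for }L,\qquad h_k=\frac{WD^{-1/2}u_k}{1-\lambda_k},\quad\phi_k(t)=t^{-1/2}\quad\text{for }\mathcal L_{\rm sym}.$$

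Take $M=(2e^{R^2}/\beta)^C$. By Lemma 2.3 and admissibility, $M$ bounds the Fourier norms of $h_k$ and $p$, and hence their entries. It also bounds $\phi_k$ and its Lipschitz constant on $[\min_ip_i,1]$. Put $\varepsilon=s/(3\sqrt K)$. In this proof, "polynomial" means at most $(M/\varepsilon)^C$.

Extend $(a,t)\mapsto a\phi_k(t)$ from the rectangle $[-M,M]\times[\min_ip_i,1]$ to a $4M$-periodic function on $\mathbb R^2$ with polynomial supremum and Lipschitz constant. A Fejér mean of polynomial order approximates it uniformly to within $\varepsilon/2$. This mean is a sum of polynomially many cosines of affine forms, with polynomial amplitudes and frequencies. Replace each cosine by its piecewise linear interpolant on a sufficiently fine grid of polynomial size, constant outside the range attained on the rectangle. We obtain a one-hidden-layer ReLU network $F_k$ on $\mathbb R^2$ with error at most $\varepsilon$ on the rectangle. Its size and its global Lipschitz constant are at most some polynomial $P$.

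By Lemmas 2.3(d) and 2.4(a), polynomially many first-layer neurons span vectors $\tilde h_k$ and $\tilde p$ within $\sqrt n\,\varepsilon/P$ of $h_k$ and $p$. Feed these into $F_k$ as a second layer. Then

$$\|F_k(\tilde h_k,\tilde p)-\sqrt n\,u_k\|\le3\sqrt n\,\varepsilon .$$

Doing this for all $k\le K$ gives $s_K([H_2,\mathbf 1])\le3\varepsilon\sqrt K=s$. Lemma 2.1 bounds $K$, and later layers can copy the nonnegative matrix $H_2$. This proves the upper bound.

For the lower bound we may assume $n=\lfloor\rho e^{R^2}\rfloor\ge2$. Take $x_i=Re_i\in\mathbb R^n$. Then $\lambda_n(L)=ne^{-R^2}\le\rho$ and $d_{\min}\ge1$, so $K=n$ is admissible for both Laplacians. A gap below $1$ forces $[H_\ell,\mathbf 1]$ to have rank $n$. □

## 5. The exponent four cannot be lowered

We construct a sample whose Fiedler vector $u_2$ evaluates a hard Boolean formula on $N$ bits. Only products of lengths enter the inner products in the kernel. This lets us place both the inputs and the terms of the formula at radius about $N^{1/4}$.

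Fix $\vartheta,\delta\in(0,1)$. In this section $N\to\infty$ through multiples of $4$, and asymptotic notation may depend on $\vartheta$ and $\delta$. Put $t_N=\lfloor\exp(N^{1-\delta})\rfloor$.

### 5.1. Which labels are hard for one layer?

We use Sherstov's theorem [12, Thm. 1.2] in the following form. For every $\delta'>0$ there are functions $f:\{\pm1\}^m\to\{0,1\}$, computed by DNF formulas of width bounded independently of $m$, such that every polynomial approximating $f$ pointwise to within $1/2-1/m$ has degree $\Omega(m^{1-\delta'})$.

Split $z\in\{\pm1\}^N$ into halves $z=(a,b)$, and let $\mu_*$ be the uniform measure. The *rank* of a function $M$ on the cube is the rank of the matrix $(M(a,b))_{a,b}$.

**Lemma 5.1** (A formula invisible to low rank)**.** *There is a constant $q$ such that, for large $N$, there are a set $\mathcal T\subseteq\{0,\pm1\}^N$ of vectors with exactly $q$ nonzero entries and probability measures $\mu_0,\mu_1$ on $\{\pm1\}^N$ with the following properties. Let $F(z)=1$ if $\langle v,z\rangle=q$ for some $v\in\mathcal T$, and $F(z)=0$ otherwise.*

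*(i) For $c=0,1$ we have $\mu_c(F=c)\ge1-8/N$.*

*(ii) Under each $\mu_c$, each of the halves $a$ and $b$ is uniformly distributed.*

*(iii) If $M$ has rank at most $r$, then $|\mathbb E_{\mu_1}M-\mathbb E_{\mu_0}M|\le\exp(-N^{1-\delta})\sqrt r\,\|M\|_{L^2(\mu_*)}$.*

*Proof.* Take $f$ as above, with $m=N/4$ and $\delta'=\delta/2$. Linear programming duality gives a function $\psi$ on $\{\pm1\}^m$ with $\sum|\psi|=1$ and $\sum\psi f>1/2-1/m$, orthogonal to all polynomials of degree below some $k=\Omega(m^{1-\delta/2})$. In particular $\sum\psi=0$. So $\psi=(\nu_1-\nu_0)/2$ for probability measures $\nu_c$, and these satisfy $\nu_c(f=c)\ge1-2/m$.

Index the rows and columns of

$$G=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$

by $\{\pm1\}^2$. Its row and column sums vanish, and $\|G\|_2=2\sqrt2$. Split $a$ and $b$ into $m$ pairs of bits each, and put $y_j(a,b)=G(a_j,b_j)$. Define $F=f(y)$, and let $\mu_c$ have density $2^m\nu_c(y)$ with respect to $\mu_*$.

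Each term of $f$ depends on at most a constant number $q$ of bits of $z$. It is therefore a disjunction of terms with exactly $q$ literals. The sign patterns of these terms form $\mathcal T$. If one half of $z$ is fixed and the other is uniform, then $y$ is uniform. This gives (ii). It also shows that $y$ has law $\nu_c$ under $\mu_c$, which gives (i).

The density of $\mu_1-\mu_0$ is $\Psi=2\sum_{|S|\ge k}c_S\prod_{j\in S}y_j$, with $|c_S|\le1$. As a matrix, $\prod_{j\in S}y_j$ is a Kronecker product of $|S|$ copies of $G$ and $m-|S|$ all-ones matrices. Its norm is $4^m2^{-|S|/2}$. Different sets $S$ give orthogonal row spaces and orthogonal column spaces. Hence $\|\Psi\|_2\le4^m2^{1-k/2}$, and

$$|\mathbb E_{\mu_1}M-\mathbb E_{\mu_0}M|\le16^{-m}\|\Psi\|_2\sqrt r\,\|M\|_F\le2^{1-k/2}\sqrt r\,\|M\|_{L^2(\mu_*)} .$$

For large $N$ this gives (iii). □

We now move from the cube to the sphere $\Sigma=\{\xi\in\mathbb R^N:\|\xi\|^2=N\}$. Draw $z$ from

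$$\mu=(1-1/N)\big(\vartheta\mu_1+(1-\vartheta)\mu_0\big)+\mu_*/N .$$

Given $z$, draw $\xi\in\Sigma$ with density proportional to

$$\Big(1-\frac{\|\xi-z\|^2}{4N}\Big)^J=\Big(\frac{N+\langle\xi,z\rangle}{2N}\Big)^J,\qquad J=N^3.$$

The law $\pi$ of $\xi$ has a positive continuous density on $\Sigma$.

Let $\varepsilon_0=1/(2\sqrt q)$. The conditional density at distance at least $\varepsilon_0$ from $z$ is smaller than at distance at most $\varepsilon_0/2$, by a factor $e^{-\Omega(N^2)}$. A cap of radius $\varepsilon_0/2$ has relative area $e^{-O(N\log N)}$. So for large $N$,

$$\mathbb P\big(\|\xi-z\|\ge\varepsilon_0\big)\le e^{-N}.\tag{4}$$

For $c=0,1$, let $\Sigma_c$ be the set of points of $\Sigma$ at distance less than $\varepsilon_0$ from $F^{-1}(c)$. These two sets are disjoint, with $\pi(\Sigma_1)=\vartheta+o(1)$ and $\pi(\Sigma_0)=1-\vartheta+o(1)$.

**Lemma 5.2** (Hardness on the sphere)**.** *Let $g$ be a constant plus a sum of $t_N$ functions of the form $\mathbb 1[\langle w,\xi\rangle+w_0>0]\,l(\xi)$, with $l$ affine. Uniformly over all such $g$,*

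$$\|g-\mathbb 1_{\Sigma_0}\|_{L^2(\pi)}^2\ge\vartheta(1-\vartheta)-o(1).$$

*Proof.* Let $M(z)=\mathbb E[g(\xi)\mid z]$. We first bound the rank of $M$. Write the indicator in one summand as $\varphi(\langle w,\xi\rangle)$ with $\|w\|=1$, and consider

$$P_j(z)=\int_\Sigma\varphi(\langle w,\xi\rangle)\,(N+\langle\xi,z\rangle)^j\,d\xi,\qquad z\in\mathbb R^N.$$

This polynomial has degree at most $j$ and is invariant under the orthogonal maps fixing $w$. It is therefore a polynomial in $\langle w,z\rangle$ and $\|z\|^2$. If $w'$ is the gradient of $l$, the contribution of the summand to $M$ is a linear combination of $P_J$ and $\langle w',\nabla P_{J+1}\rangle$. On $\Sigma$ this is a polynomial of degree at most $J$ in $\langle w,z\rangle$ and $\langle w',z\rangle$.

For each fixed $b$, the contribution is thus a polynomial of degree at most $J$ in two linear forms of $a$, and these forms do not depend on $b$. So its rank is at most $(J+1)^2$. Hence $M$ has rank at most $1+t_N(J+1)^2$, whatever the weights.

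By (4) and Jensen's inequality,

$$\|M-(1-F)\|_{L^2(\mu)}\le\|g-\mathbb 1_{\Sigma_0}\|_{L^2(\pi)}+e^{-N/2}.\tag{5}$$

We may assume that the right side is at most $2$. Then $\|M\|_{L^2(\mu)}\le3$, so $\|M\|_{L^2(\mu_*)}\le3\sqrt N$. Lemma 5.1(iii) now gives $\mathbb E_{\mu_1}M-\mathbb E_{\mu_0}M=o(1)$. By Lemma 5.1(i), the mean errors $e_c=\mathbb E_{\mu_c}[M-(1-F)]$ satisfy $e_1-e_0=1+o(1)$. Therefore

$$\|M-(1-F)\|^2_{L^2(\mu)}\ge(1-1/N)\big(\vartheta e_1^2+(1-\vartheta)e_0^2\big)\ge(1-1/N)\,\vartheta(1-\vartheta)(e_1-e_0)^2 .$$

Together with (5) this proves the lemma. □

**Lemma 5.3** (A finite hard set)**.** *Let $\alpha^2=1/(\sqrt N\log N)$. For large $N$ there are distinct points $\xi_1,\dots,\xi_{n_0}\in\Sigma$ with the following properties.*

*(a) A fraction $\vartheta+o(1)$ of them lies in $\Sigma_1$, and a fraction $1-\vartheta+o(1)$ lies in $\Sigma_0$.*

*(b) We have $\max_i\frac1{n_0}\sum_j\big(e^{\alpha^2\langle\xi_i,\xi_j\rangle}-1\big)^2=o(1)$.*

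*(c) Every $g$ that is a constant plus a linear combination of $t_N$ ReLU neurons satisfies*

$$\frac1{n_0}\sum_i\big(g(\xi_i)-\mathbb 1_{\Sigma_0}(\xi_i)\big)^2\ge\vartheta(1-\vartheta)-o(1).$$

*Proof.* Fix $N$ and draw $\xi_1,\xi_2,\dots$ independently from $\pi$. Almost surely the points are distinct and their empirical measures $\pi_m$ converge weakly to $\pi$. We show that every sufficiently large $n_0$ works. Part (a) holds because the boundaries of $\Sigma_0$ and $\Sigma_1$ are $\pi$-null.

For (b), let $y\in\Sigma$ and $c\in\{1,2\}$. Lemma 5.1(ii), Jensen's inequality, and Cauchy–Schwarz over the two halves of $z$ give

$$1\le\mathbb E_\mu e^{c\alpha^2\langle y,z\rangle}\le e^{c^2\alpha^4N}=1+o(1).$$

Outside the event in (4), replacing $z$ by $\xi$ changes the exponent by at most $\alpha^2\sqrt N=o(1)$. On that event both exponentials are at most $e^{2\sqrt N}$. Hence $\int(e^{\alpha^2\langle y,\xi\rangle}-1)^2d\pi(\xi)=o(1)$ uniformly in $y$. For fixed $N$ these integrands form a bounded equicontinuous family, so their $\pi_m$-integrals converge uniformly in $y$.

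For (c), let $g_m$ be any sequence of such networks. By Lemma 5.2, it suffices to find a function $g$ of the form considered there with

$$\|g-\mathbb 1_{\Sigma_0}\|_{L^2(\pi)}\le\liminf_m\|g_m-\mathbb 1_{\Sigma_0}\|_{L^2(\pi_m)}.\tag{6}$$

Rescale the parameter vector of each neuron to unit length in $\mathbb R^{N+1}$. Pass to a subsequence that realizes the lower limit and along which these vectors converge, say to $\theta_1,\dots,\theta_{t_N}$. For $0\le\eta<1$ let

$$\Omega_\eta=\{\xi\in\Sigma:\ |\langle\theta_j,(\xi,1)\rangle|>\eta\ \text{ for all }j\}.$$

These sets are open in $\Sigma$ and have null boundaries, and $\pi(\Omega_0)=1$. Let $\mathcal V$ be the finite-dimensional space of functions on $\Omega_0$ spanned by the constants and the products of $\mathbb 1[\langle\theta_j,(\xi,1)\rangle>0]$ with affine functions. For $\eta>0$ and large $m$, the network $g_m$ agrees on $\Omega_\eta$ with a member of $\mathcal V$. Thus

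$$\|g_m-\mathbb 1_{\Sigma_0}\|^2_{L^2(\pi_m)}\ge\min_{g\in\mathcal V}\int_{\Omega_\eta}(g-\mathbb 1_{\Sigma_0})^2\,d\pi_m .$$

Members of $\mathcal V$ are continuous on $\Omega_0$, and $\pi$ has full support. So the Gram matrix of a basis of $\mathcal V$ in $L^2(\Omega_\eta,\pi)$ is positive definite for $\eta=0$, and hence for small $\eta$. The minimum of a least-squares problem is continuous in its coefficients wherever its Gram matrix is positive definite. Letting $m\to\infty$ and then $\eta\to0$ gives (6). □

### 5.2. How can a Fiedler vector carry these labels?

Put

$$B=2\log\big(N(2N)^q\big),\qquad\Lambda=B\sqrt q/\alpha=\Theta\big(N^{1/4}\log^{3/2}N\big).$$

Both $\alpha^2N$ and $B$ are $o(\Lambda^2)$, and $|\mathcal T|\le(2N)^q$. The sample in $\mathbb R^{N+1}$ consists of three groups.

- The *cloud* $\mathcal Q$ consists of the points $(\alpha\xi_i,0)$ for $i\le n_0$.
- The *anchors* $\mathcal C$ consist, for each $v\in\mathcal T$, of $\lceil n_0\exp(\frac52\Lambda^2-\frac12\alpha^2N-B(q-1))\rceil$ copies of $(Bv/\alpha,\,2\Lambda)$.
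- The *sink* $\mathcal O$ consists of $\lceil n_0e^{4\Lambda^2}\rceil$ copies of $(0,3\Lambda)$.

The radius of this sample is $3\Lambda$. A cloud point that satisfies a term is tied to the sink through the anchors of that term. The other cloud points interact mainly with the cloud itself. Let $S=\{i\in\mathcal Q:\xi_i\in\Sigma_0\}$. For a set $I$ of samples write $\chi_I=\mathbb 1_I/\sqrt{|I|}$.

**Theorem 5.4** (A hard Fiedler vector)**.** *For this sample and either Laplacian,*

$$\bar\lambda_2=\vartheta+o(1),\qquad\bar\lambda_3\ge1-o(1),\qquad\min_\pm\|u_2\pm\chi_S\|=o(1).$$

*Every first layer with at most $\exp(N^{1-\delta})$ neurons has $s_2([H_1,\mathbf 1])^2\ge\vartheta-o(1)$.*

*Proof. Degrees.* Put $d_0=n_0e^{-\alpha^2N}$. Within the cloud, $w_{ij}=(d_0/n_0)e^{\alpha^2\langle\xi_i,\xi_j\rangle}$. By Lemma 5.3(b), uniformly over $i\in\mathcal Q$ and $I\subseteq\mathcal Q$,

$$\Big\|\frac{W_{\mathcal{QQ}}}{d_0}-\frac{\mathbf 1\mathbf 1^\top}{n_0}\Big\|_F=o(1),\qquad\sum_{j\in I}w_{ij}=d_0\Big(\frac{|I|}{n_0}+o(1)\Big).\tag{7}$$

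The sink contributes at most $2d_0e^{(\alpha^2N-\Lambda^2)/2}=o(d_0)$ to the degree of a cloud point $i$. The anchors contribute between one and two times

$$d_0\sum_{v\in\mathcal T}\exp\big(B(\langle v,\xi_i\rangle-q+1)\big).$$

If $\xi_i\in\Sigma_1$, then $\langle v,\xi_i\rangle\ge q-\frac12$ for some $v$, and the sum is at least $N$. If $\xi_i\in\Sigma_0$, then $\langle v,\xi_i\rangle\le q-\frac32$ for all $v$, and the sum is at most $1/N$. Therefore

$$d_i\ge(1-o(1))d_0\ \text{ on }\mathcal Q,\qquad d_i=(1+o(1))d_0\ \text{ on }S,\qquad d_i\ge Nd_0\ \text{ if }\xi_i\in\Sigma_1.\tag{8}$$

Each anchor is at squared distance $2\Lambda^2$ from the sink, so its degree is at least $n_0e^{3\Lambda^2}$. The number of anchors is $o(n_0e^{3\Lambda^2})$. The common degree of the sink points lies between $|\mathcal O|$ and $n=(1+o(1))|\mathcal O|$. In particular $d_{\min}=(1+o(1))d_0$.

*The normalized Laplacian.* We estimate the blocks of $A$. First, $\operatorname{tr}A_{\mathcal{CC}}=\sum_{i\in\mathcal C}1/d_i=o(1)$. Since $A^2\preceq A$, the rows of $A$ indexed by $\mathcal C$ have total Frobenius norm $o(1)$. Next,

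$$A_{\mathcal{OO}}=(1-o(1))\chi_{\mathcal O}\chi_{\mathcal O}^\top,\qquad\|A_{\mathcal{OQ}}\|_F^2\le\frac{n_0e^{-\alpha^2N-9\Lambda^2}}{d_{\min}}=o(1).$$

Finally, let $y_i=\sqrt{d_0/d_i}$ for $i\in\mathcal Q$. By (8) and Lemma 5.3(a), we have $y_i\le1+o(1)$ and $\|y-\mathbb 1_S\|=o(\sqrt{n_0})$. By (7), $\|A_{\mathcal{QQ}}-yy^\top/n_0\|_2=o(1)$. Altogether,

$$\big\|A-\chi_{\mathcal O}\chi_{\mathcal O}^\top-(1-\vartheta)\chi_S\chi_S^\top\big\|_2=o(1).$$

The three spectral claims for $\mathcal L_{\rm sym}$ follow from Weyl's inequality and the Davis–Kahan theorem [13].

*The combinatorial Laplacian.* By Lemma 2.1 and the previous step, $\lambda_2(L)\ge(\vartheta-o(1))d_0$ and $\lambda_3(L)\ge(1-o(1))d_0$. By (7) and (8),

$$\chi_S^\top L\chi_S=\frac1{|S|}\sum_{i\in S}\Big(d_i-\sum_{j\in S}w_{ij}\Big)=(\vartheta+o(1))d_0 .$$

Expand $\chi_S=\sum_kc_ku_k$. Then $c_1^2=|S|/n=o(1)$, so $\vartheta+o(1)\ge\vartheta c_2^2+(1-c_2^2)$. This forces $c_2^2=1-o(1)$. The inequality $\lambda_2c_2^2\le\chi_S^\top L\chi_S$ then gives $\lambda_2(L)=(\vartheta+o(1))d_0$.

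*Coverage.* On the cloud, every vector in $\operatorname{col}([H_1,\mathbf 1])$ has the form $(g(\xi_i))_i$ with $g$ as in Lemma 5.3(c). Its squared distance from $\chi_S$ is therefore at least

$$\frac{n_0}{|S|}\big(\vartheta(1-\vartheta)-o(1)\big)=\vartheta-o(1).$$

Since $u_2$ is within $o(1)$ of $\pm\chi_S$, the bound on the gap follows. □

**Theorem 5.5** (The cost of coverage)**.** *Fix $0<\rho<1$ and $0<s<\sqrt\rho$. For either Laplacian, as $R\to\infty$,*

$$R^{4-o(1)}\le\log T_1(R)\le O(R^4),\qquad\log T_\ell(R)=\Theta(R^2)\quad\text{for each fixed }\ell\ge2 .$$

*The lower bound on $T_1$ already holds with $K=2$.*

*Proof.* By Corollary 3.3 and Theorem 4.1, only the lower bound on $T_1$ remains. Choose $\vartheta\in(s^2,\rho)$ and any $\delta\in(0,1)$. Given a large $R$, take the largest $N$ with $3\Lambda\le R$. Then $N=\Omega(R^4/\log^6R)$. By Theorem 5.4, $K=2$ is admissible and $\log T_1(R)\ge N^{1-\delta}$. Since $\delta$ is arbitrary, the claim follows. □

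*Remark 5.6* (Features of the example). The repeated points are inessential. Moving the copies slightly apart leaves the cloud unchanged, and the simple eigenvector $u_2$ varies continuously. By Lemma 2.4(b), the example also shows that the power $R^4$ in Theorem 3.2 cannot be lowered. On this particular sample two layers of size polynomial in $R$ are enough. Writing a sample as $(x',x_{N+1})$, the second-layer neuron

$$\sigma\Big(1-\sigma(x_{N+1})-2\sum_{v\in\mathcal T}\sigma\big(\langle v,x'\rangle/\alpha-q+1\big)\Big)$$

takes values in $[0,1]$ and equals $\mathbb 1_S$ at all but $o(n_0)$ samples. Together with $\mathbf 1$ it gives $s_2=o(1)$.

*Remark 5.7* (Sources of the argument). Lemma 5.1 is the pattern matrix method [14], with a balanced gadget as in [15], applied to Sherstov's formulas. Communication lower bounds for these formulas already appear in [12]. Safran, Reichman and Valiant [16] also obtain a continuous depth separation from a Boolean problem, and Daniely [17] analyzes neurons on the sphere through polynomial expansions. Both assume a bound on the weights. No such bound is available here, because coverage depends only on a span. The separations of [18, 19] allow arbitrary weights but use unbounded or exponentially large supports. The discontinuous limits of shallow networks in Lemma 5.3 are the generalized responses of [20]. In those separations the target function can be chosen freely. Here the sample must produce it as its own Fiedler vector, within radius $N^{1/4+o(1)}$.

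## 6. Concluding remarks

*Remark 6.1* (An unconditional readout bound, and open questions). Take $\mathcal L_{\rm sym}$ and the largest admissible $K$. Splitting a target $f$ into its low and high frequencies as in [1, Cor. 3.1], Corollary 3.3 gives a single layer of $(2/s)^{CR^4/\beta^2}$ neurons whose least-squares readout $g$ satisfies

$$\|g-f\|\le s\|f\|+\sqrt{f^\top\mathcal L_{\rm sym}f/\rho}\qquad\text{for every }f\in\mathbb R^n .$$

No representability hypothesis remains. If $\Delta$ is bounded, $R^4$ improves to $R^2$, so the advantage of a second layer in Theorem 5.5 is due to uneven degrees.

Three points are left open. We have not determined the factor $R^{o(1)}$ in $\log T_1(R)$. The lower bound for one layer does not cover gaps $s\ge\sqrt\rho$. Finally, Lemma 5.3 gives no explicit sample size, and it would be useful to know how small a hard sample can be.

## References

[1] C. Ryan. Propagation and optimization of low-frequency spectral alignment in ReLU networks on a fixed sample graph. hexagon:2611.00249v1, 2026.

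[2] U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *The Annals of Statistics*, 36(2):555–586, 2008.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

[4] J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory*, 64(12):7649–7656, 2018.

[5] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

[6] G. Mishne, U. Shaham, A. Cloninger, and I. Cohen. Diffusion nets. arXiv:1506.07840, 2015.

[7] C. Li, R. Sonthalia, and N. García Trillos. Spectral neural networks: Approximation theory and optimization landscape. arXiv:2310.00729, 2023.

[8] U. Shaham, K. Stanton, H. Li, B. Nadler, R. Basri, and Y. Kluger. SpectralNet: Spectral clustering using deep neural networks. arXiv:1801.01587, 2018.

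[9] I. Safran, R. Eldan, and O. Shamir. Depth separations in neural networks: What is actually being separated? In *Conference on Learning Theory (COLT)*, 2019.

[10] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. arXiv:2102.01621, 2021.

[11] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

[12] A. A. Sherstov. The approximate degree of DNF and CNF formulas. In *ACM Symposium on Theory of Computing (STOC)*, 2022. Theorem numbering follows arXiv:2209.01584.

[13] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[14] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

[15] T. Lee and S. Zhang. Composition theorems in communication complexity. In *International Colloquium on Automata, Languages and Programming (ICALP)*, 2010.

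[16] I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In *Conference on Learning Theory (COLT)*, 2025.

[17] A. Daniely. Depth separation for neural networks. In *Conference on Learning Theory (COLT)*, 2017.

[18] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *Conference on Learning Theory (COLT)*, 2016.

[19] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[20] S. Dereich, A. Jentzen, and S. Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. *SIAM Journal on Numerical Analysis*, 2024.
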